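\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\BR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\td}{\,\mathrm{d}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cH}{\mathcal{H}_{\beta,\rho}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}{Remark}

\title{Estimating linear response statistics from mixing time series: Optimal rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately linear response statistics can be estimated from $N$ observations of the unperturbed dynamics when the equilibrium density is unknown. For densities in a Mehler reproducing kernel Hilbert space (RKHS), Zhang, Harlim and Li proved consistency without a rate, together with a density error bound whose sampling term is exponential in the truncation order. We determine the optimal exponents for both problems. Suppose that the $\alpha$-mixing coefficients decay like $k^{-a}$, $a>0$, and that the observable has $q>3/2$ moments. We estimate the response operator with error $N^{-\min\{\frac12,\frac{a}{a+1}(\frac23-\frac1q)\}}$, up to logarithmic factors. This holds in every dimension, for a class of densities that contains every Mehler RKHS, and without a lower bound on the density. In dimension at least two the exponent cannot be improved, even for reversible diffusions whose equilibrium density is known. In particular, the exponent is $1/2$ exactly when $6/q+3/a\le1$. For the density itself, we find the minimax exponent in every Mehler RKHS for all $a\ge1$. Finally, we show that the original kernel embedding estimator, suitably tuned, attains the optimal response rate for observables of polynomial growth.
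\end{abstract}

\section{Introduction}\label{sec:intro}

The Fluctuation-Dissipation Theory (FDT) predicts how a system reacts to a weak forcing from observations of the unforced system. It is used to compute transport coefficients in statistical mechanics and sensitivities in climate dynamics. The prediction is a two-point statistic that involves the logarithmic derivative, or score, of the equilibrium density. This density is seldom known, and it has been replaced by kernel density estimates \cite{CH} and, more recently, by learned score models \cite{GDBS,GFS}.

Zhang, Harlim and Li \cite{ZHL} use a Hermite expansion of order $M$ and analyze it for densities in the Mehler RKHS $\cH$. Their Proposition~2 shows that the resulting response operator, restricted to a set where the expansion is bounded below, is consistent as $M\to\infty$. It assumes exact expansion coefficients and gives no rate. Their Proposition~3 treats empirical coefficients, for the density only. For $\frac12\le\beta\le\frac1{1+\rho}$, and under a mixing condition that forces $\alpha(k)=O(k^{-2})$, it bounds the mean squared error by a multiple of
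\begin{equation}\label{eq:old}
N^{-1}\left[(M+1)^d+M^{d-1}(5/2)^{M}\right]+\rho^{M+1}.
\end{equation}
Neither statement controls the response that is actually computed from the data.

Score estimation from independent samples has since been studied in depth. Optimal rates are known for Lipschitz scores \cite{WWY}, under shape constraints \cite{LFRXS}, and for Gaussian mixtures \cite{Liu}. The last work is the closest in method, since it differentiates polynomial fits on cubes; for sub-Gaussian mixtures it obtains the squared error $(\log N)^{d+1}/N$. These classes exclude densities that nearly vanish between two modes at a fixed distance, which a ball of $\cH$ allows. For slowly mixing data, maximal inequalities are available under the stronger condition of $\beta$-mixing \cite{DM}. We are not aware of an earlier minimax rate for the response operator.

In this paper, we show that for $d\ge2$ this rate is
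\begin{equation}\label{eq:main}
N^{-\min\left\{\frac12,\ \frac{a}{a+1}\left(\frac23-\frac1q\right)\right\}}
\end{equation}
up to powers of $\log N$, where $a$ is the mixing exponent and the observable has $q$ moments. The upper bound also holds for $d=1$. The exponent has a simple explanation. A series of length $N$ can miss a set of probability $N^{-a/(a+1)}$. If the density behaves like $x_1^2+\epsilon^2$, a box of width $\epsilon$ has probability of order $\epsilon^3$, and the score there is of order $1/\epsilon$. An observable of unit $L^q$ norm can therefore draw a response of order $\epsilon^{2-3/q}$ from a box that is never visited. The main work is to show that the unknown density causes no larger error.

\paragraph{Outline and Main Contributions}
The contents of the remaining sections are as follows.
\begin{itemize}
\item In Section~\ref{sec:review}, we state the assumptions. We show that the score has all moments of order less than three (Lemma~\ref{lem:reg}), and we bound two-point time averages uniformly in the lag (Lemma~\ref{lem:avg}).
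\item In Section~\ref{sec:poly}, we construct a positive polynomial estimate of the density with small \emph{relative} error (Proposition~\ref{prop:cut}). The construction combines the center-of-gravity method \cite{Levin,Newman} with the randomized rounding of \cite{ILPS}. Adaptive statistical queries were used for density estimation in \cite{BKM}.
\item In Section~\ref{sec:LR}, we prove the main result: the rate \eqref{eq:main} is attained (Proposition~\ref{prop:upper}) and is optimal (Proposition~\ref{prop:lower}).
\item In Section~\ref{sec:KE}, we return to kernel embedding estimates. We replace \eqref{eq:old} by a bound with the minimax exponent (Proposition~\ref{prop:density}), and we give a rate for the response estimator of \cite{ZHL} (Proposition~\ref{prop:plug}).
\item In Section~\ref{sec:ex}, we check the regularity assumption for the two test models of \cite{ZHL}. Section~\ref{sec:sum} lists what remains open.
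\end{itemize}
Three longer proofs are given in the Appendices.

\section{Preliminary on linear response and mixing}\label{sec:review}

We first formulate the estimation problem. We then introduce the class of densities and the mixing condition.

\subsection{Linear response theory}

Let $X(t)$ be a stationary It\^o diffusion in $\BR^d$ with equilibrium density $p>0$. We take the sampling step as the unit of time and observe $X_n=X(n)$, $n=1,\dots,N$. The response operator can be estimated entry by entry. We therefore consider a scalar observable $A$ and a forcing with known profile $c(x)$ in the direction $x_1$. With $\partial=\partial/\partial x_1$, the FDT response operator is
\begin{equation}\label{eq:kA}
k_A(t)=\E\left[A(X(t))B(X(0))\right],\qquad B=-\frac{\partial(cp)}{p}=-\partial c-cS,\qquad S=\frac{\partial p}{p}.
\end{equation}
An estimate $\hat B$ of $B$ gives two approximations,
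\begin{equation}\label{eq:khat}
\hat k_A(t)=\E'\left[A(X'(t))\hat B(X'(0))\right],\qquad
\hat k_{A,N}(s)=\frac1{N-s}\sum_{n=1}^{N-s}A(X_{n+s})\hat B(X_n).
\end{equation}
Here $\E'$ averages over an independent copy $X'$ of $X$. The first is the type of quantity considered in \cite[Proposition~2]{ZHL}, and the second is computed from the data. Our upper bounds use only stationarity and mixing, not the Markov property.

\subsection{The class of equilibrium densities}

Let $W$ be the standard Gaussian density, $\psi_m$ the normalized Hermite polynomials, and $|m|=m_1+\dots+m_d$. For $\beta\ge\frac12$ and $\rho\in(0,1)$, the space $\cH$ of \cite{ZHL} consists of the functions $f=\sum_m\hat f_m\psi_mW^\beta$ with $\|f\|_{\cH}^2=\sum_m\rho^{-|m|}\hat f_m^2<\infty$. By Mehler's formula, its kernel is
\begin{equation}\label{eq:kernel}
k_{\beta,\rho}(x,y)\propto\exp\left(-\frac\kappa4|x+y|^2-\frac{\kappa'}4|x-y|^2\right),\qquad
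\kappa=\beta-\frac\rho{1+\rho},\quad\kappa'=\beta+\frac\rho{1-\rho}.
\end{equation}
In particular, $|f(x)|\le C\|f\|_{\cH}e^{-\kappa|x|^2/2}$. We work with a larger class.

\begin{definition}
For $\varsigma\in(0,1]$ and $R\ge1$, let $\mathcal G(\varsigma,R)$ be the set of positive continuous densities $p$ that satisfy, with $\mathcal F$ the Fourier transform,
\[
p(x)+|\mathcal Fp(x)|\le R\exp(-|x|^\varsigma/R),\qquad x\in\BR^d.
\]
\end{definition}

The reproducing property gives $|\mathcal Ff(\xi)|^2\le\|f\|^2_{\cH}\iint k_{\beta,\rho}(x,y)e^{-i\xi\cdot(x-y)}\td x\td y$, which is a Gaussian function of $\xi$. Hence the positive densities in any ball of $\cH$ lie in one class $\mathcal G(1,R)$.

For the forcing, we assume throughout that $c\in C^1$ and $|c|+|\partial c|\le R(1+|x|)^R$. Then
\[
|B|\le RV,\qquad V:=(1+|x|)^R(1+|S|).
\]
Given a small $\delta>0$, we set
\begin{equation}\label{eq:cube}
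\ell=\log(1/\delta),\qquad T=\ell^{2/\varsigma},\qquad\Omega=[-T,T]^d,\qquad J=\lceil T^3\rceil .
\end{equation}

\begin{lemma}\label{lem:reg}
There are $C,\delta_0>0$, depending only on $(d,\varsigma,R)$, such that the following hold for $p\in\mathcal G(\varsigma,R)$ and $\delta\le\delta_0$.
\begin{enumerate}[(i)]
\item $|\nabla p|^2\le Cp$ on $\BR^d$, and $p\le\delta$ outside $\Omega$.
\item Some polynomial $P$ of degree at most $J$ satisfies $|P-p|+|\nabla(P-p)|\le\delta$ on $\Omega$.
\item $\int_{\{p\le\delta\}}Vp\td x\le\delta\ell^C$.
\item $\|V\|_{L^t(p)}\le C(3-t)^{-C}$ for $2\le t<3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fourier inversion bounds $\nabla^2p$. Taylor's formula and $p\ge0$ then give Glaeser's inequality $|\nabla p|^2\le2\|\nabla^2p\|_\infty\,p$. Outside $\Omega$ we have $p\le Re^{-\ell^2/R}$. This proves (i).

For (ii), restrict the inversion integral to $|\xi|\le T$ and replace $e^{i\xi\cdot x}$ by its Taylor polynomial of degree $J$. In $C^1(\Omega)$ these steps cost at most $Ce^{-\ell^2/(2R)}$ and $C(\sqrt d\,T^2)^J/J!$. Both are $o(\delta)$.

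For (iii), note that $Vp\le C(1+|x|)^R\sqrt p$, whose integral outside $\Omega$ is at most $\delta$. On $\Omega$, the volume and the weight $(1+|x|)^R$ are at most $\ell^C$. On $\Omega\cap\{p\le\delta\}$ we have $|P|\le2\delta$ and $|\partial p|\le|\partial P|+\delta$. Along a line in the direction $x_1$, the polynomial $P$ has at most $J$ monotone pieces, so $\int_{\{|P|\le2\delta\}}|\partial P|\td x_1\le4J\delta$. This proves (iii).

Finally, on $\{e^{-j-1}<p\le e^{-j}\}$, $j\ge1$, we have $|x|\le Cj^{1/\varsigma}$ and $|S|\le Ce^{j/2}$. Thus $V\le Cj^Ce^{j/2}$ there. By (iii), $\int V^tp\le C+C\sum_{j\ge1}j^Ce^{-j(3-t)/2}$, which gives (iv).
\end{proof}

Consequently, $k_A$ is well defined for $A\in L^q(p)$ with $q>3/2$, and the hypothesis $B\in L^2(p)$ of \cite{ZHL} holds automatically. For moments of scores in general, see \cite{Bobkov}.

\subsection{Time averages under $\alpha$-mixing}

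Extend $\{X_n\}$ to a two-sided stationary sequence and let $\mathcal A_n=\sigma(X_j:j\le n)$. The coefficient $\alpha(k)$ is the supremum of $|\PP(E\cap F)-\PP(E)\PP(F)|$ over $E\in\mathcal A_0$ and $F\in\sigma(X_j:j\ge k)$. We assume that, for some $a\in(0,\infty]$ and $K\ge1$,
\begin{equation}\label{eq:mix}
\alpha(k)\le K(1+k)^{-a}\quad\text{if }a<\infty,\qquad\alpha(k)\le Ke^{-k/K}\quad\text{if }a=\infty .
\end{equation}
The mixing condition of \cite{ZHL} implies \eqref{eq:mix} with $a=2$. We write
\[
L=\log N,\qquad r_N(\gamma)=N^{-\min\{\frac12,\frac{\gamma a}{a+1}\}},
\]
with $a/(a+1)=1$ for $a=\infty$. From now on $N$ is sufficiently large, and $F\lessapprox G$ means $F\le L^CG$. Constants and the threshold for $N$ depend only on fixed parameters such as $d,\varsigma,R,a,K,q,\beta,\rho$.

\begin{lemma}\label{lem:avg}
Assume \eqref{eq:mix}. Let $\gamma\in(0,1]$ and $q_1,q_2\in[1,\infty]$ satisfy $1/q_1+1/q_2=1-\gamma$. For all integers $s\ge0$ and $N/2\le N'\le N$,
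\[
\E\left|\frac1{N'}\sum_{n=1}^{N'}u(X_n)v(X_{n+s})-\E[u(X_0)v(X_s)]\right|\le CL^3r_N(\gamma)\|u\|_{L^{q_1}(p)}\|v\|_{L^{q_2}(p)}.
\]
The constant depends only on $a$, $K$ and a positive lower bound for $\gamma$.
\end{lemma}

See Appendix~\ref{app:A} for the proof. For $s=0$ the exponent is that of the Marcinkiewicz--Zygmund law for mixing sequences \cite{Rio}. What we need in addition is that the constant is independent of $s$.

\section{From polynomials to a positive density estimate}\label{sec:poly}

Since $B$ has $p$ in its denominator, we want an estimate of $p$ with small relative error. We first show that relative error controls the score, and then construct the estimate.

Take $\delta=e^{-L^2}$ in \eqref{eq:cube}. Let $\mathcal P$ be the space of polynomials of degree at most $J$, and let $D=\dim\mathcal P$. Then $T,J,D\lessapprox1$. In this section, integrals and norms are taken over $\Omega$. Our hypothesis set is
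\[
\cK_0=\left\{g\in\mathcal P\;\middle|\;\delta\le g\le L\ \text{ and }\ |\nabla g|^2\le Lg\ \text{ on }\Omega\right\},
\]
which is compact and convex.

\subsection{Logarithmic derivatives of positive polynomials}

\begin{lemma}\label{lem:stab}
Let $\gamma\in(0,\frac23]$ and $1/r=\gamma+1/3$. For all $g,h\in\cK_0$,
\[
\left\|\frac{\partial g}g\right\|_{L^3(g)}\lessapprox1,\qquad
\left\|\frac{\partial h}h-\frac{\partial g}g\right\|_{L^r(h)}\lessapprox\left\|\frac hg-1\right\|_{L^{1/\gamma}(g)}.
\]
\end{lemma}

\begin{proof}
It suffices to prove both bounds on each segment of $\Omega$ parallel to the $x_1$-axis. Indeed, $r\gamma<1$ and $T\lessapprox1$, so we can then integrate over the other variables by H\"older's inequality.

Fix a segment. The total variation of $\log g$ on it is at most $J\log(L/\delta)\lessapprox1$. Moving from the left, make a cut whenever $\log g$ differs by one from its value at the preceding cut. Attach the last, incomplete piece to its predecessor, if there is one. This gives $\lessapprox1$ intervals $I$. On each of them, $g$ is within a factor $e^2$ of its value $g_I$ at the left endpoint.

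The function $\sqrt g$ is $\sqrt L$-Lipschitz and changes by at least $(1-e^{-1/2})\sqrt{g_I}$ across a complete piece. Hence $g_I\le CL|I|^2$. This also holds if no cut was made, because $g\le L$. With $\omega=1/|I|$ on $I$, we obtain
\begin{equation}\label{eq:omega}
\int\omega^3g\td x_1\le C\sum_Ig_I|I|^{-2}\lessapprox1 .
\end{equation}

Markov's inequality states that $\sup_I|Q'|\le2J^2|I|^{-1}\sup_I|Q|$ for polynomials $Q$ of degree at most $J$. It gives $|\partial g|\le CJ^2\omega g$, so the first claim follows from \eqref{eq:omega}. It also shows that $|Q|\ge\frac12\sup_I|Q|$ on a subinterval of length $|I|/(4J^2)$. Therefore
\[
\sup_I|Q'|\le16J^4|I|^{-2}\int_I|Q|.
\]
Let $\eta=h/g-1$, and let $\bar\eta$ equal the average of $|\eta|$ on each $I$. By Jensen's inequality, $\|\bar\eta\|_{L^{1/\gamma}(g)}\le C\|\eta\|_{L^{1/\gamma}(g)}$. Taking $Q=h-g$, we find on $\{h\ge g/2\}$ that
\[
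\left|\frac{\partial h}h-\frac{\partial g}g\right|^rh=|\partial(h-g)-\eta\,\partial g|^r\,h^{1-r}\le\left(CJ^4\omega(\bar\eta+|\eta|)\right)^rg .
\]
H\"older's inequality and \eqref{eq:omega} give the second claim on this set.

On $E=\{h<g/2\}$ we have $|\eta|>1/2$, so $(\int_Eh)^\gamma\le2\|\eta\|_{L^{1/\gamma}(g)}$. By H\"older's inequality, the norm over $E$ is at most
\[
2\left(\|\partial h/h\|_{L^3(h)}+\|\partial g/g\|_{L^3(g)}\right)\|\eta\|_{L^{1/\gamma}(g)}.
\]
The first claim, applied to $g$ and to $h$, completes the proof.
\end{proof}

\subsection{Constructing the estimate}\label{sec:alg}

Fix $\gamma\in(0,\frac23]$ and put $w=D^2L^7r_N(\gamma)$. Let $U_0,U_1,\dots$ be independent and uniform on $[0,1]$, and independent of the data. Starting from $\cK_0$, repeat the following steps for $j=0,1,\dots$
\begin{enumerate}
\item If $\cK_j$ has zero volume or $j\ge2DL^2$, return $\hat p=1$. Otherwise let $g_j$ be the centroid of $\cK_j$.
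\item By a fixed measurable rule, choose $h_j\in\cK_j$ that maximizes the $L^{1/\gamma}(g_j)$ norm of $\eta_j=h_j/g_j-1$. If this norm is at most $6Dw$, return $\hat p=g_j$.
\item Let $\phi_j$ be the positive multiple of $\operatorname{sign}(\eta_j)|\eta_j|^{1/\gamma-1}\chi_\Omega$ with $\|\phi_j\|_{L^{1/(1-\gamma)}(g_j)}=1$. Find the half-open cell $I_j$ of the grid $w(U_j+\mathbb Z)$ that contains $N^{-1}\sum_{n=1}^N\phi_j(X_n)$.
\item Set $\cK_{j+1}=\{g\in\cK_j\mid\operatorname{dist}(\int\phi_jg,\,I_j)\le w\}$.
\end{enumerate}
The output is always positive on $\Omega$. For the analysis, we define the \emph{ideal run} by using $\int\phi_jp$ in place of the time average in Step~3, with the same $U_j$. Its output $p^\circ$ is independent of the data. We also put $g_*=P+3\delta$, with $P$ from Lemma~\ref{lem:reg}.

\begin{proposition}\label{prop:cut}
Assume $p\in\mathcal G(\varsigma,R)$ and \eqref{eq:mix}. Then $g_*,p^\circ\in\cK_0$,
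\[
p\le g_*\le(D+1)p^\circ\ \text{ on }\Omega,\qquad\|g_*/p^\circ-1\|_{L^{1/\gamma}(p^\circ)}\lessapprox r_N(\gamma),
\]
and $\PP(\hat p\ne p^\circ)\le1/L$.
\end{proposition}

\begin{proof}
All objects below belong to the ideal run. Let $\mathcal U=\{Q\in\mathcal P\mid\sup_\Omega(|Q|+|\nabla Q|)\le1\}$. Each $g\in g_*+\delta\,\mathcal U$ satisfies $p+\delta\le g\le p+5\delta$ and $|\nabla g|\le|\nabla p|+2\delta$. By Lemma~\ref{lem:reg}(i),
\[
g_*+\delta\,\mathcal U\subset\cK_0\subset2L\,\mathcal U .
\]
No such $g$ is ever removed. Indeed, $g_j\ge\delta$ and H\"older's inequality give
\[
\left|\int\phi_j(g-p)\right|\le5\delta\int|\phi_j|\le5(\delta|\Omega|)^\gamma\le w .
\]

Next we show that each cut at least halves the volume. Use $\int\phi_jg$ as a linear coordinate on $\mathcal P$. Its range on $\cK_j$ is longer than $6Dw$, since $\int\phi_j(h_j-g_j)=\|\eta_j\|_{L^{1/\gamma}(g_j)}$. Let $\Sigma$ be the largest $(D-1)$-volume of a level set of this coordinate in $\cK_j$. The cones from that level set to the two extreme levels show that $\operatorname{vol}\cK_j\ge6w\Sigma$. The set $\cK_{j+1}$ lies in a slab of width $3w$, so $\operatorname{vol}\cK_{j+1}\le3w\Sigma$.

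Hence there are at most $D\log_2(2L/\delta)<2DL^2$ cuts, and the run ends in Step~2. Since $g_*$ is never removed, its relative error is at most $6Dw\lessapprox r_N(\gamma)$.

By a theorem of Minkowski, a convex body $\cK\subset\BR^D$ with centroid $0$ satisfies $-\cK\subset D\cK$; see \cite[Section~2.3]{Schneider}. Thus $g_j-(g_*-g_j)/D$ belongs to $\cK_j$ and is positive on $\Omega$. It follows that $p\le g_*\le(D+1)g_j$ for every $j$.

In particular, $\|\phi_j\|_{L^{1/(1-\gamma)}(p)}\le D+1$. The function $\phi_j$ is determined by $U_0,\dots,U_{j-1}$. Conditionally on these variables, Lemma~\ref{lem:avg} bounds the expected distance between its time average and its mean by $CDL^3r_N(\gamma)$. The independently shifted grid separates two numbers $y,y'$ with probability at most $|y-y'|/w$. The probability that a separation occurs at some step is therefore at most
\[
2DL^2\cdot CDL^3r_N(\gamma)/w\le1/L .
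\]
If none occurs, the two runs agree by induction on $j$.
\end{proof}

The rounding is what makes $\alpha$-mixing sufficient. It reduces the analysis to a few test functions that are independent of the data, so no maximal inequality or sample splitting is needed.

\section{Optimal estimation of the linear response}\label{sec:LR}

We now insert $\hat p$ into the FDT formula and show that the resulting exponent is the best possible. Given $q\in(\frac32,\infty]$, run the procedure of Section~\ref{sec:alg} with the following $\gamma$, and use the following $\hat B$ in \eqref{eq:khat}:
\begin{equation}\label{eq:Bhat}
\gamma=\frac23-\frac1q,\qquad\hat B=-\frac{\partial(c\hat p)}{\hat p}\,\chi_\Omega .
\end{equation}
Note that $r_N(\gamma)$ is the rate \eqref{eq:main}.

\begin{proposition}[Upper bound]\label{prop:upper}
Let $d\ge1$, $a\in(0,\infty]$ and $q\in(\frac32,\infty]$. There are $C$ and $N_0$, depending only on $(d,\varsigma,R,a,K,q)$, such that the following hold for $N\ge N_0$ and every stationary process that satisfies $p\in\mathcal G(\varsigma,R)$ and \eqref{eq:mix}.
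\begin{enumerate}[(i)]
\item With probability at least $1-1/\log N$,
\[
\sup_{t\ge0}\ \sup_{\|A\|_{L^q(p)}\le1}|\hat k_A(t)-k_A(t)|\le(\log N)^Cr_N(\gamma).
\]
\item For every $A$ with $\|A\|_{L^q(p)}\le1$ and every integer $0\le s\le N/2$,
\[
\PP\left(|\hat k_{A,N}(s)-k_A(s)|>(\log N)^Cr_N(\gamma)\right)\le\frac2{\log N}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $r<3$ be the conjugate exponent of $q$, so that $1/r=\gamma+1/3$. Define $B^\circ$ by \eqref{eq:Bhat} with $p^\circ$ in place of $\hat p$. We claim that
\begin{equation}\label{eq:Bcirc}
\|B^\circ\|_{L^3(p)}\lessapprox1,\qquad\|B^\circ-B\|_{L^r(p)}\lessapprox r_N(\gamma).
\end{equation}
The first bound follows from Lemma~\ref{lem:stab}, since $p\le(D+1)p^\circ$ and $|c|+|\partial c|\lessapprox1$ on $\Omega$.

For the second, let $E=\{p\le\sqrt\delta\}$. By Lemma~\ref{lem:reg}, $E$ contains $\Omega^c$, $\int_Ep\lessapprox\sqrt\delta$, and $\|B\|_{L^t(p)}\le C$ for a fixed $t\in(r,3)$. H\"older's inequality bounds the norm of $B^\circ-B$ over $E$ by $L^C\delta^{(1/r-1/t)/2}\le1/N$. Outside $E$,
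\[
|B^\circ-B|\lessapprox\left|\frac{\partial p^\circ}{p^\circ}-\frac{\partial g_*}{g_*}\right|+\frac{|\partial(g_*-p)-S(g_*-p)|}{g_*}.
\]
The last term is at most $\sqrt\delta(1+4|S|)$, whose norm is at most $1/N$. For the first term we use $p\le g_*$, Lemma~\ref{lem:stab} with $g=p^\circ$ and $h=g_*$, and Proposition~\ref{prop:cut}. This proves \eqref{eq:Bcirc}.

With probability at least $1-1/L$ we have $\hat B=B^\circ$. Part (i) then follows from \eqref{eq:Bcirc}, H\"older's inequality and stationarity.

For (ii), condition on the $U_j$, so that $B^\circ$ is a fixed function. Lemma~\ref{lem:avg} with $q_1=3$ and $q_2=q$, together with \eqref{eq:Bcirc}, gives
\[
\E\left|\frac1{N-s}\sum_{n=1}^{N-s}A(X_{n+s})B^\circ(X_n)-k_A(s)\right|\lessapprox r_N(\gamma).
\]
The deviation exceeds $L$ times this bound with probability at most $1/L$, and (ii) follows.
\end{proof}

The matching lower bound holds within any one Mehler RKHS, and it allows the estimator to know $p$.

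\begin{proposition}[Lower bound]\label{prop:lower}
Let $d\ge2$, $\beta\ge\frac12$, $\rho\in(0,1)$, $a\in(0,\infty]$, $q\in(\frac32,\infty]$ and $c\equiv1$. There are $R,K,c_0>0$ such that for every large $N$ there exist
\begin{itemize}
\item a positive density $p$ with $\|p\|_{\cH}\le R$, and a smooth observable with $\|A\|_{L^q(p)}\le1$;
\item two reversible elliptic diffusions with smooth Lipschitz coefficients, both with equilibrium density $p$ and both satisfying \eqref{eq:mix},
\end{itemize}
with the following property. Every estimator $\tilde k$ based on $X_1,\dots,X_N$, possibly randomized, satisfies
\[
\PP\left(|\tilde k-k_A(1)|\ge c_0\,r_N\left(\tfrac23-\tfrac1q\right)\right)\ge\frac14
\]
for at least one of the two diffusions.
\end{proposition}

See Appendix~\ref{app:B} for the proof.

\begin{remark}
For $d\ge2$, the optimal exponent equals $1/2$ exactly when $6/q+3/a\le1$. Thus six moments are needed under geometric mixing, and $a\ge3$ is needed for bounded observables. Under the assumption $A\in L^2(p)$ of \cite{ZHL}, the optimal exponent is $a/(6(a+1))$. The dimension affects only the constants and the logarithmic factors.
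\end{remark}

\section{Kernel embedding estimates}\label{sec:KE}

In this section, the stationary density $f$ lies in $\cH$. We first determine the optimal exponent for the density and then return to the response. The empirical kernel embedding estimate of \cite{ZHL} is
\[
f_{M,N}=\sum_{|m|\le M}\hat f_{m,N}\psi_mW^\beta,\qquad\hat f_{m,N}=\frac1N\sum_{n=1}^N\psi_m(X_n)W^{1-\beta}(X_n).
\]

To cover all parameters, we adapt the basis to the mixing rate. For $a\in[1,\infty]$, with $\kappa,\kappa'$ from \eqref{eq:kernel}, define $\nu$, $\lambda>0$, $u_0$ and $u_1$ by
\begin{equation}\label{eq:param}
\begin{gathered}
\nu=\kappa\left(1-\frac1a\right),\qquad\lambda^4=\left(\kappa-\frac\nu2\right)\left(\kappa'-\frac\nu2\right),\\
\tanh u_0=\frac{2\kappa-\nu}{2\lambda^2},\qquad\tanh u_1=\frac{(2\beta-1-\nu)_+}{2\lambda^2}.
\end{gathered}
\end{equation}
Since $2\beta-1<2\kappa<2\kappa'$, we have $0\le u_1<u_0<\infty$. Let $h_m$ be the standard orthonormal Hermite functions, with $h_0\propto e^{-|x|^2/2}$, and set
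\[
\Phi_m(x)=\lambda^{d/2}h_m(\lambda x)e^{-\nu|x|^2/4},\qquad
\tilde f_N=\sum_{|m|\le L/(2u_0)}\left(\frac1N\sum_{n=1}^N\Phi_m(X_n)e^{\nu|X_n|^2/2}\right)\Phi_m .
\]

\begin{proposition}\label{prop:density}
Let $d\ge1$, $\beta\ge\frac12$, $\rho\in(0,1)$ and $a\in[1,\infty]$. Consider stationary sequences that satisfy \eqref{eq:mix} and $\|f\|_{\cH}\le R$.
\begin{enumerate}[(i)]
\item For all of them, $\E\|\tilde f_N-f\|^2_{L^2(W^{1-2\beta})}\lessapprox N^{-(1-u_1/u_0)}$.
\item Let $R$ and $K$ be large enough, and let $\epsilon>0$. For all large $N$, every estimator has squared error at least $N^{-(1-u_1/u_0)-\epsilon}$ in this norm, with probability at least $1/4$, for one such sequence sampled from a reversible Markov process.
\item If $2\beta-1<\nu$, then for all $M,N\ge1$,
\[
\E\|f_{M,N}-f\|^2_{L^2(W^{1-2\beta})}\le\frac{CM^{d/2}}N+\rho^{M+1}\|f\|^2_{\cH}.
\]
\end{enumerate}
\end{proposition}

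See Appendix~\ref{app:C} for the proof. The exponent equals one exactly when $2\beta-1\le\kappa(1-1/a)$. For geometric mixing this is the condition $\beta\le1/(1+\rho)$ of \cite{ZHL}, which is therefore a true threshold. Part (iii) removes the exponential factor from \eqref{eq:old}; for independent data on the line, the order $\sqrt M/N$ appears in \cite{CG}. For example, when $\beta=\rho=\frac12$, optimizing \eqref{eq:old} gives the exponent $\log2/\log5\approx0.43$, whereas (iii) gives the rate $(\log N)^{d/2}/N$.

When the observable grows polynomially, the explicit response estimator of \cite{ZHL} can replace the procedure of Section~\ref{sec:alg}.

\begin{proposition}\label{prop:plug}
Assume \eqref{eq:mix}, $p>0$, $\|p\|_{\cH}\le R$ and $|A(x)|\le(1+|x|)^R$. Suppose that $\beta=\frac12$, or that $a>1$ and $2\beta-1<\nu$. For a large enough constant $C_0$, set
\[
M=\left\lceil\frac{L}{\log(1/\rho)}\right\rceil,\qquad\delta_N=L^{C_0}r_N(1),\qquad
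\hat B=-\frac{\partial(c\,p_{M,N})}{p_{M,N}}\,\chi_{\{p_{M,N}\ge\delta_N\}}.
\]
Then for every integer $0\le s\le N/2$, we have $|\hat k_{A,N}(s)-k_A(s)|\lessapprox r_N(\frac23)$ with probability at least $1-4/L$.
\end{proposition}

\begin{proof}
Each empirical coefficient has expected absolute error $\lessapprox r_N(1)$. For $\beta=\frac12$ this follows from Lemma~\ref{lem:avg}, since the Hermite functions are uniformly bounded. In the other case it follows from Proposition~\ref{prop:density}(iii). The Hermite recurrence gives $\|\psi_mW^\beta\|_{C^1}\le C(1+|m|)^{1/2}$, and the true coefficients are at most $R\rho^{|m|/2}$. Hence $e=p_{M,N}-p$ satisfies $\E\|e\|_{C^1}\lessapprox r_N(1)$. For large $C_0$, we therefore have $|e|+|\partial e|\le\delta_N/2$ everywhere with probability at least $1-1/L$.

We work on this event. Where $p_{M,N}<\delta_N$, we have $\hat B=0$ and $p<3\delta_N/2$. Elsewhere $p_{M,N}\ge\max\{\delta_N,2p/3\}$ and $\hat B-B=-c(\partial e-Se)/p_{M,N}$. In both cases,
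\[
|\hat B-B|\le F:=CV\min\{1,\delta_N/p\}.
\]
The function $F$ is deterministic. Applying Lemma~\ref{lem:reg}(iii) at the $O(L)$ levels $2^j\delta_N\le\delta_0$, and $\int Vp\le C$ above them, gives $\int Fp\lessapprox\delta_N$.

Take $\Omega$ as in Section~\ref{sec:poly}. By Lemma~\ref{lem:reg}, $\int_{\Omega^c}p\lessapprox e^{-L^2}$. Replacing $A$ by $A\chi_\Omega$ therefore changes the estimator with probability at most $1/L$, and changes $k_A$ by at most $\|A\chi_{\Omega^c}\|_{L^2(p)}\|B\|_{L^2(p)}\le1/N$. We may thus assume $|A|\lessapprox1$. Then
\[
|\hat k_{A,N}(s)-k_A(s)|\lessapprox\frac1{N-s}\sum_{n=1}^{N-s}F(X_n)+\left|\frac1{N-s}\sum_{n=1}^{N-s}A(X_{n+s})B(X_n)-k_A(s)\right|.
\]
For the last term we use Lemma~\ref{lem:avg} with $q_1=3-1/L$ and $q_2=\infty$. Here $\|B\|_{L^{q_1}(p)}\lessapprox1$ by Lemma~\ref{lem:reg}(iv), and $r_N(1-1/q_1)\le Cr_N(\frac23)$. The right-hand side thus has expectation $\lessapprox r_N(\frac23)$. It exceeds $L$ times this bound with probability at most $1/L$.
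\end{proof}

By Proposition~\ref{prop:lower} with $q=\infty$, this exponent is optimal for $d\ge2$.

\section{Examples}\label{sec:ex}

We consider the two models for which numerical results are reported in \cite{ZHL}.

\paragraph{The triple-well gradient system.}
The potential is a quadratic plus compactly supported bumps of Gevrey order two. The equilibrium density is a multiple of a Gaussian outside a compact set, but not everywhere. It is therefore not analytic and belongs to no Mehler RKHS. It differs from that Gaussian by a compactly supported Gevrey function, whose Fourier transform is bounded by $C\exp(-|\xi|^{1/2}/C)$. Hence $p\in\mathcal G(\frac12,R)$ for some $R$. A bounded perturbation of a quadratic potential preserves the Poincar\'e inequality, so $a=\infty$. Proposition~\ref{prop:upper} with $q=6$ now gives an error $\lessapprox N^{-1/2}$ for the observable $A(x)=x$.

\paragraph{The Langevin equation with a Morse potential.}
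The Gibbs density has Gaussian tails. It also extends holomorphically to a strip around $\BR^2$, with bounded $L^1$ norms on the translates of $\BR^2$ in that strip. Its Fourier transform therefore decays exponentially, and $p\in\mathcal G(1,R)$ for some $R$. The degeneracy of the noise is no obstacle, because Proposition~\ref{prop:upper} uses the dynamics only through \eqref{eq:mix}.

\section{Summary and discussion}\label{sec:sum}

We determined the minimax exponent for linear response estimation from an $\alpha$-mixing time series in dimension $d\ge2$. It depends on the mixing rate and on the moments of the observable, and it is the same whether or not the equilibrium density is known. We also determined the minimax exponent for density estimation in every Mehler RKHS when $a\ge1$.

Several questions remain. We did not optimize the logarithmic factors, and their powers grow with $d$. The procedure of Section~\ref{sec:alg} uses $(a,q,\varsigma)$, and we make no claim about its computational cost. Our rates require a forcing of polynomial growth, while the qualitative result of \cite{ZHL} requires only $B\in L^2(p)$. The coefficients of the diffusions in Proposition~\ref{prop:lower} are not controlled uniformly in $N$, so faster rates may be possible under such control. Finally, an interior trap disconnects the line, and we do not know the optimal exponent for one-dimensional diffusions when $6/q+3/a>1$.

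\appendix

\section{Proof of Lemma~\ref{lem:avg}}\label{app:A}

We use the standard bound $\|\E[\xi|\mathcal A_n]-\E\xi\|_1\le4\alpha(k)\|\xi\|_\infty$ for $\xi$ measurable with respect to $\sigma(X_j:j\ge n+k)$; see \cite[Chapter~1]{Rio}.

\emph{Bounded functions.} Suppose that $|u|,|v|\le1$ and $\min\{\E|u(X_0)|,\E|v(X_0)|\}\le\mu\le1$. We claim that the left-hand side in the lemma is at most
\begin{equation}\label{eq:bounded}
C\sqrt L\,\mu^{1-\gamma}r_N(\gamma).
\end{equation}
Write $v=\bar v+\tilde v$ with $\bar v=\E v(X_0)$. We treat the two resulting sums separately. Let $Y_n$ be the centered version of $\bar vu(X_n)$, with $\mathcal B_n=\mathcal A_n$, or of $u(X_n)\tilde v(X_{n+s})$, with $\mathcal B_n=\mathcal A_{n+s}$. In both cases $Y_n$ is bounded and $\mathcal B_n$-measurable, and $\E|Y_n|\le4\mu$. Moreover, for $k\ge1$,
\[
\theta(k):=\|\E[Y_k|\mathcal B_0]\|_1\le C\min\{\mu,\alpha(\lceil k/2\rceil)\}.
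\]
This is immediate in the first case, and in the second case when $k>2s$. When $k\le2s$, condition first on $\mathcal A_{\max\{k,s\}}$. The factor $u(X_k)$ is then known, and $\tilde v(X_{k+s})$ lies $\min\{k,s\}\ge k/2$ steps ahead. This bounds the conditional mean of the product, and hence also its mean. For $k=0$ we have $\theta(0)\le4\mu$.

For an integer $b\ge1$, let $Z_n=Y_n-\E[Y_n|\mathcal B_{n-b}]$. Then $\E Z_0Z_k=0$ for $k\ge b$. For $0\le k<b$, we have $|\E Z_0Z_k|\le C\|\E[Z_k|\mathcal B_0]\|_1\le2C\theta(k)$. Hence
\begin{equation}\label{eq:block}
\E\left|\frac1{N'}\sum_{n=1}^{N'}Y_n\right|\le\theta(b)+C\left(\frac1N\sum_{0\le k<b}\theta(k)\right)^{1/2}.
\end{equation}
Put $\pi_N=N^{-a/(a+1)}$, so that $r_N(\gamma)=\max\{N^{-1/2},\pi_N^\gamma\}$. If $\mu\le\pi_N$, the trivial bound $4\mu$ proves \eqref{eq:bounded}. Assume now that $\mu>\pi_N$.

For $a=\infty$, take $b=\lceil2KL\rceil$. Then \eqref{eq:block} is at most $C\sqrt{L\mu/N}$, which implies \eqref{eq:bounded}.

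For $a<\infty$, take $b=\lceil N^{1/(a+1)}\rceil$. Then $\theta(b)\le C\pi_N\le C\mu^{1-\gamma}\pi_N^\gamma$. If $\gamma\le\frac12$, the square root in \eqref{eq:block} is at most $C\sqrt{\mu\pi_N}\le C\mu^{1-\gamma}\pi_N^\gamma$. If $\gamma>\frac12$, we use $\theta(k)\le C\mu^{2-2\gamma}(1+k)^{-a(2\gamma-1)}$ and
\[
\frac1N\sum_{k=1}^bk^{-a(2\gamma-1)}\le\frac{CL}N\max\{1,b^{1-a(2\gamma-1)}\}\le CL\,r_N(\gamma)^2 .
\]
This proves \eqref{eq:bounded}.

\emph{General functions.} Normalize both norms to one. Write $u=\sum_{i\ge0}u_i$, where $u_0=u\chi_{\{|u|\le1\}}$ and $u_i=u\chi_{\{2^{i-1}<|u|\le2^i\}}$, and similarly for $v$. Let $\mu_{ij}$ be the smaller of the probabilities of $\{u_i\ne0\}$ and $\{v_j\ne0\}$. Chebyshev's inequality gives
\[
2^{i+j}\mu_{ij}^{1-\gamma}\le4,\qquad\mu_{ij}\le2^{1-\max\{i,j\}},
\]
for every pair with $\mu_{ij}>0$. By \eqref{eq:bounded}, the pair $(u_i,v_j)$ contributes at most $C\sqrt L\,r_N(\gamma)$. We use this for the $O(L^2)$ pairs with $\max\{i,j\}\le2L/\gamma$. Any other pair contributes at most $2^{i+j+1}\mu_{ij}\le C2^{-\gamma\max\{i,j\}}$, and these terms sum to at most $C/N$. \qed

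\section{Proof of Proposition~\ref{prop:lower}}\label{app:B}

We use Le Cam's two-point bound. If two laws of the data are within $1/2$ in total variation and their parameters are $2\Delta$ apart, then every estimator errs by at least $\Delta$ with probability at least $1/4$ under one of them. To verify \eqref{eq:mix}, we use a weak Poincar\'e inequality, as in \cite{RW}.

\begin{lemma}\label{lem:wpi}
Let a stationary reversible Markov process have Dirichlet form $\cE$. Suppose that all bounded $u$ in the domain of $\cE$ satisfy $\var(u)\le\zeta\cE(u)+C_1\zeta^{-a}\|u\|_\infty^2$ for every $\zeta>0$, or $\var(u)\le C_1\cE(u)$ if $a=\infty$. Then \eqref{eq:mix} holds with $K$ depending only on $a$ and $C_1$.
\end{lemma}

\begin{proof}
Let $P_t$ be the semigroup, $|u|\le1$ and $y(t)=\var(P_tu)$. Then $y'=-2\cE(P_tu)$. The choice $\zeta=(2C_1/y)^{1/a}$ gives $y'\le-(2C_1)^{-1/a}y^{1+1/a}$, so $y(t)\le2C_1(a/t)^a$. For $a=\infty$ we get $y(t)\le e^{-2t/C_1}$. By the Markov property and reversibility, $\alpha(k)\le\sup_{|u|\le1}\var(P_{k/2}u)$.
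\end{proof}

Let $G\propto W^\beta$ be the Gaussian density with covariance $\beta^{-1}I$, and let $\gamma=\frac23-\frac1q$. We give one construction for each term in $r_N(\gamma)=\max\{N^{-1/2},N^{-\gamma a/(a+1)}\}$.

\emph{The term $N^{-1/2}$.} The diffusion $\mathrm dX=-\theta X\td t+\sqrt{2\theta/\beta}\td\mathbf w$, with $\mathbf w$ a Wiener process, has density $G$ and $B=\beta x_1$. For $A=\sin x_1$, Gaussian integration by parts gives $k_A(1)=e^{-\theta-1/(2\beta)}$. Take $\theta=1$ and $\theta=1+c_1N^{-1/2}$. Both processes have $\alpha(k)\le e^{-k}$. The Kullback--Leibler divergence between their Gaussian transition kernels, averaged over $G$, is at most $Cc_1^2/N$. For small $c_1$, Pinsker's inequality and the two-point bound apply.

\emph{Two diffusions with a trap.} Fix a small $\theta\in(0,1)$, to be chosen below. Let $b=N^{1/(a+1)}$ if $a<\infty$ and $b=1/\theta$ if $a=\infty$. For a small constant $c_1$, set
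\[
\epsilon^3=\frac{c_1b}N,\qquad p(x)=\frac{(x_1^2+\epsilon^2)G(x)}{\beta^{-1}+\epsilon^2}.
\]
This density is $W^\beta$ times a quadratic with bounded coefficients, so $\|p\|_{\cH}\le R$. In the coordinates $y=(y_1,y')=(x_1/\epsilon,x_2,\dots,x_d)$, the equilibrium measure is
\[
\mathrm d\mu=\epsilon^3m_\epsilon(y)\td y,\qquad m_\epsilon(y)=\frac{(1+y_1^2)G(\epsilon y_1,y')}{\beta^{-1}+\epsilon^2}.
\]
As $\epsilon\to0$, $m_\epsilon$ converges smoothly on compact sets to the positive function $m_0$. All gradients below are taken in $y$, and $E_j=\{|y|<j\}$.

The set $O=\{|y|>4\}$ is connected because $d\ge2$, and it has a smooth compact boundary. For fixed $\epsilon$, $|\nabla\log m_\epsilon|$ tends to infinity with $|y|$, while $\Delta\log m_\epsilon$ is bounded. Hence $H^1(O,\mu)$ embeds compactly in $L^2(O,\mu)$. It follows that, for some finite $H_\epsilon\ge1$,
\begin{equation}\label{eq:ext}
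\int_O(u-u_O)^2\td\mu\le H_\epsilon\int_O|\nabla u|^2\td\mu,
\end{equation}
where $u_O$ is the $\mu$-average of $u$ over $O$.

Choose a smooth $\sigma_0\ge1/b$ that equals $1/b$ on $E_3$ and $H_\epsilon$ on $O$. Let $\sigma_1=\sigma_0+\theta\varphi_1$, where $\varphi_1\in C_c^\infty(E_2)$ is nonnegative and equals one on $E_1$. The two diffusions have generators and Dirichlet forms
\[
\mathcal L_iu=m_\epsilon^{-1}\nabla\cdot(\sigma_im_\epsilon\nabla u),\qquad\cE_i(u)=\int\sigma_i|\nabla u|^2\td\mu,\qquad i=0,1.
\]
Both are elliptic and reversible with respect to $\mu$, and their coefficients are smooth and Lipschitz. The constants $C$ below do not depend on $\epsilon$, $b$, $\theta$ or $H_\epsilon$.

\emph{Mixing.} Since $\mu(E_4)\le C\epsilon^3$, inequality \eqref{eq:ext} gives
\begin{equation}\label{eq:P1}
\var(u)\le\cE_i(u)+C\epsilon^3\|u\|_\infty^2 .
\end{equation}
On $E_5$ the weight $m_\epsilon$ is comparable to one, so $\int_{E_5}v^2\td\mu\le C\int_{E_5}|\nabla v|^2\td\mu+C\int_{E_5\cap O}v^2\td\mu$. Taking $v=u-u_O$ and using \eqref{eq:ext}, we obtain
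\begin{equation}\label{eq:P2}
\var(u)\le C_2b\,\cE_i(u).
\end{equation}
For $a=\infty$, this is the hypothesis of Lemma~\ref{lem:wpi}. For $a<\infty$, that hypothesis is trivial when $\zeta\le1$. It follows from \eqref{eq:P1} and $\epsilon^3=c_1b^{-a}$ when $1\le\zeta\le C_2b$, and from \eqref{eq:P2} when $\zeta\ge C_2b$. Thus \eqref{eq:mix} holds with $K$ independent of $N$.

\emph{Total variation.} Give the two diffusions the same initial point and the same Wiener process. They agree until they reach $\overline{E_2}$. Take a fixed $\varphi\in C_c^\infty(E_3)$ that equals one on $E_2$. For diffusion $0$, the Lyons--Zheng decomposition \cite[Section~5.7]{FOT} reads
\[
\varphi(X(t))-\varphi(X(0))=\tfrac12\mathsf M_t-\tfrac12(\mathsf M'_N-\mathsf M'_{N-t}),\qquad0\le t\le N.
\]
Here $\mathsf M$ and $\mathsf M'$ are martingales for the forward and the reversed process, and both have second moment $2N\cE_0(\varphi)$ at time $N$. By Doob's inequality, the probability of reaching $\overline{E_2}$ by time $N$ is at most
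\[
\E\sup_{t\le N}\varphi(X(t))^2\le C\left(\|\varphi\|^2_{L^2(\mu)}+N\cE_0(\varphi)\right)\le C\epsilon^3(1+N/b)\le2Cc_1 .
\]
We choose $c_1$ so that this is at most $1/2$.

\emph{Separation.} Fix a nonzero $\psi\ge0$ in $C_c^\infty(E_1\cap\{y_1>0\})$. On $E_1$ we have $\mathcal L_i=\theta_i\mathcal D$, where $\mathcal Du=m_\epsilon^{-1}\nabla\cdot(m_\epsilon\nabla u)$, $\theta_0=1/b$ and $\theta_1=1/b+\theta$. The semigroups therefore satisfy
\begin{equation}\label{eq:taylor}
P^{(i)}_1\psi=\psi+\theta_i\mathcal D\psi+\theta_i^2\int_0^1(1-t)P_t^{(i)}\mathcal D^2\psi\td t .
\end{equation}
The conjugate variable is
\[
B=\beta x_1-\frac{2x_1}{x_1^2+\epsilon^2}=\frac1\epsilon\left(\beta\epsilon^2y_1-\frac{2y_1}{1+y_1^2}\right).
\]
Direct integration gives $\|B\|_{L^4(\mu)}\le C\epsilon^{-1/4}$ and $\|\mathcal D^2\psi\|_{L^{4/3}(\mu)}\le C\epsilon^{9/4}$. Since $P_t^{(i)}$ is a contraction on $L^{4/3}(\mu)$, the last term of \eqref{eq:taylor} contributes at most $C\theta_i^2\epsilon^2$ to $k_\psi(1)=\int BP_1^{(i)}\psi\td\mu$. For the middle term, integration by parts gives
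\[
\epsilon^{-2}\int B\,\mathcal D\psi\td\mu\longrightarrow c_2:=8\beta\int\psi(y)\frac{y_1G(0,y')}{(1+y_1^2)^2}\td y>0\qquad(\epsilon\to0).
\]
For large $N$ we have $1/b\le\theta$. The two values of $k_\psi(1)$ then differ by at least $\epsilon^2(c_2\theta/2-C\theta^2)$. We fix $\theta$ so that this is at least $c_2\theta\epsilon^2/4$.

Finally, take $A=\psi/\|\psi\|_{L^q(\mu)}$. Since $\|\psi\|_{L^q(\mu)}\le C\epsilon^{3/q}$, the two values of $k_A(1)$ differ by at least a constant times $\epsilon^{2-3/q}=(c_1b/N)^\gamma$. This is of order $N^{-\gamma a/(a+1)}$, and the two-point bound completes the proof. \qed

\section{Proof of Proposition~\ref{prop:density}}\label{app:C}

Write $\|g\|_{(s)}^2=\int g^2e^{s|x|^2/2}\td x$. The norm in the proposition is a constant multiple of $\|\cdot\|_{(2\beta-1)}$, and the $\Phi_m$ are orthonormal for $\|\cdot\|_{(\nu)}$. For $u>0$, Mehler's formula gives
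\begin{equation}\label{eq:mehler}
\begin{split}
\sum_me^{-2u|m|}\Phi_m(x)\Phi_m(y)={}&\frac{\lambda^d}{(\pi(1-e^{-4u}))^{d/2}}\\
&\times\exp\left(-\frac{\lambda^2\tanh u+\nu/2}4|x+y|^2-\frac{\lambda^2\coth u+\nu/2}4|x-y|^2\right).
\end{split}
\end{equation}
By \eqref{eq:param}, this is a multiple of $k_{\beta,\rho}$ when $u=u_0$. A kernel determines its RKHS, so
\begin{equation}\label{eq:norm}
f=\sum_mc_m\Phi_m,\qquad c_m=\int f\Phi_me^{\nu|x|^2/2}\td x,\qquad\|f\|_{\cH}^2\propto\sum_me^{2u_0|m|}c_m^2 .
\end{equation}
For $v\ge0$, put $\nu_v=\nu+2\lambda^2\tanh v$. Integrating the diagonal of \eqref{eq:mehler} in dimension one gives, for small $z>0$,
\[
\sum_mz^m\|\Phi_m\|^2_{(\nu_v)}=\left[(1-\tanh v)(1-z)(1-e^{2v}z)\right]^{-1/2}.
\]
The coefficient of $z^m$ in $(1-z)^{-1/2}(1-e^{2v}z)^{-1/2}$ lies between $\binom{2m}m4^{-m}e^{2vm}$ and $e^{2vm}$. Taking products over the coordinates, we obtain, uniformly for bounded $v$,
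\begin{equation}\label{eq:growth}
C^{-1}(1+|m|)^{-d/4}e^{v|m|}\le\|\Phi_m\|_{(\nu_v)}\le Ce^{v|m|}.
\end{equation}
Note that $\nu_{u_1}=\max\{\nu,2\beta-1\}$.

We also use Davydov's inequality in the form of \cite{DP}. If $\xi$ takes values in a Hilbert space and $2<t\le\infty$, then
\begin{equation}\label{eq:dav}
\left|\E\langle\xi(X_0),\xi(X_k)\rangle-|\E\xi(X_0)|^2\right|\le C\alpha(k)^{1-2/t}\|\xi\|_{L^t(f)}^2,\qquad k\ge1,
\end{equation}
with an absolute constant $C$.

\emph{Proof of (i).} Let $\xi_m=\Phi_me^{\nu|x|^2/2}$ and $|m|\le M:=L/(2u_0)$. We claim that the time average of $\xi_m$ has variance at most $CL/N$. Recall that the $h_m$ are uniformly bounded and that $f\le Ce^{-\kappa|x|^2/2}$.
\begin{itemize}
\item If $a=1$, then $\xi_m$ is bounded, and we take $t=\infty$.
\item If $1<a<\infty$, we take $t=2a/(a-1)$. Then $t\nu/4=\kappa/2$, so $\int|\xi_m|^tf\le C\int|h_m|^t\le C$.
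\item If $a=\infty$, we take $t=2+1/L$. Then $\int|\xi_m|^tf\le C\|\Phi_m\|^2_{(\nu+\kappa/(2L))}\le C$ by \eqref{eq:growth}.
\end{itemize}
In each case $\sum_{1\le k<N}\alpha(k)^{1-2/t}\le CL$, so \eqref{eq:dav} proves the claim. The triangle inequality, \eqref{eq:norm} and \eqref{eq:growth} now give
\[
\left(\E\|\tilde f_N-f\|^2_{(2\beta-1)}\right)^{1/2}\le C\sum_{|m|\le M}\sqrt{\frac LN}\,e^{u_1|m|}+C\sum_{|m|>M}e^{-(u_0-u_1)|m|}\lessapprox N^{-\frac12(1-u_1/u_0)}.
\]

\emph{Proof of (ii).} We use a jump process with long holding times, similar to the chain in \cite{DMR}. Fix $u>u_0$ close to $u_0$, so that $\tilde\kappa:=\lambda^2\tanh u+\nu/2$ lies in $(\kappa,\beta)$. Define $v$ by $\nu_v=\nu+\tilde\kappa-\kappa$. Then $v\to0$ as $u\downarrow u_0$.

Let $\tilde G$ be the Gaussian density proportional to $e^{-\tilde\kappa|x|^2/2}$. It belongs to $\cH$. Indeed, $\tilde G\propto W^\beta e^{s|x|^2/2}$ with $s=\beta-\tilde\kappa$. In one variable, the Hermite coefficient of $e^{sx^2/2}$ of order $2n$ is at most $C(s/(1-s))^n$, the odd coefficients vanish, and $s/(1-s)<\rho$.

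With $G$ as in Appendix~\ref{app:B}, let $f_0=(1-w)G+w\tilde G$. We take $w\in(0,\frac12]$ so small that $w\|\tilde G\|_{\cH}\le1$ and $w\int e^{\kappa|x|^2/2}\tilde G\le1$. For an odd integer $M$ and $m=(M,0,\dots,0)$, set
\[
f_\pm=f_0\pm g,\qquad g=c_1e^{-uM}\Phi_m .
\]
The diagonal of \eqref{eq:mehler} gives $|g|\le Cc_1\tilde G$. For small $c_1$, depending on $u$, we thus have $|g|\le f_0/2$, and $\|g\|_{\cH}\le1$ by \eqref{eq:norm}. Since $g$ is odd, $f_\pm$ are positive densities. Their norms, and the integrals $\int e^{\kappa|x|^2/2}f_\pm$, are bounded independently of $u$ and $M$.

Let $\tau(x)=e^{\kappa|x|^2/(2a)}$ and $Z=\int f_0/\tau=\int f_\pm/\tau$. The process waits at $x$ for an exponential time with mean $\tau(x)$. It then jumps to an independent point with density $\varpi_\pm=f_\pm/(Z\tau)$. This process is reversible with respect to $f_\pm$, and its Dirichlet form is $\cE(\phi)=\int(\phi-\int\phi\varpi_\pm)^2f_\pm/\tau$. For $a<\infty$,
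\[
\var(\phi)\le\zeta\cE(\phi)+4\|\phi\|_\infty^2\int_{\{\tau>\zeta\}}f_\pm\le\zeta\cE(\phi)+4\zeta^{-a}\|\phi\|_\infty^2\int e^{\kappa|x|^2/2}f_\pm .
\]
For $a=\infty$ we have $\var(\phi)=\cE(\phi)$. By Lemma~\ref{lem:wpi}, \eqref{eq:mix} holds with $K$ independent of $u$ and $M$.

Since $\tau\ge1$, the path can be generated from $X(0)$ and proposals with density $\varpi_\pm$ that arrive at unit rate and are accepted with probability $1/\tau$ at the current point. The squared Hellinger distance between the two laws on $[0,N]$ is therefore at most
\[
C\int|g|+CN\int\frac{g^2}{f_0\tau}\le Cc_1+CN\|g\|^2_{(\nu_v)}\le Cc_1+Cc_1^2Ne^{-2(u-v)M},
\]
where $C$ may now depend on $u$. Let $M$ be the least odd integer with $e^{2(u-v)M}\ge N$. For small $c_1$, the total variation distance is then at most $1/2$. If $2\beta-1\ge\nu$, the lower bound in \eqref{eq:growth} gives
\[
\|f_+-f_-\|^2_{(2\beta-1)}\ge C^{-1}c_1^2L^{-d/2}N^{-(u-u_1)/(u-v)}.
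\]
The exponent tends to $1-u_1/u_0$ as $u\downarrow u_0$, so the two-point bound proves (ii). If $2\beta-1<\nu$, then $u_1=0$, and the same argument applies with $g=c_1N^{-1/2}\Phi_{(1,0,\dots,0)}$.

\emph{Proof of (iii).} By orthogonality, the squared bias is $\sum_{|m|>M}\hat f_m^2\le\rho^{M+1}\|f\|^2_{\cH}$. The rest of the error is the variance of the time average of the vector $\xi=(\psi_mW^{1-\beta})_{|m|\le M}$. Mehler's formula with $z=M/(M+1)$ gives
\[
\sum_{|m|\le M}\psi_m^2W\le z^{-M}\left(2\pi(1-z^2)\right)^{-d/2}\le CM^{d/2},
\]
so $|\xi|^2\le CM^{d/2}W^{1-2\beta}$. Since $0\le2\beta-1<\nu$, there is a finite $t>2$ with $1-2/t>1/a$ and $t(2\beta-1)<2\kappa$. For this $t$ we have $\|\xi\|^2_{L^t(f)}\le CM^{d/2}$ and $\sum_k\alpha(k)^{1-2/t}\le C$. By \eqref{eq:dav}, the variance is at most $CM^{d/2}/N$. \qed

\end{document}
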